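\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\B}{\mathcal B}
\newcommand{\Rc}{\mathcal R}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\begin{center}
{\large\bf Minimax Posterior Contraction for Spatially Varying Correlations:\\ A Phase Transition in the Number of Subjects}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
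\noindent{\it Abstract:}
The thresholded correlation Gaussian process (TCGP) of Li, Li and Kang is a prior for the map of correlations between two imaging modalities. Its existing theory asserts consistency, with no rate, when the number of voxels $m$ lies between two powers of the number of subjects $n$. We find the minimax $L_1$ rate with no relation between $m$ and $n$. The subject effects are Mat\'ern fields of smoothness $\nu$ in dimension $d\ge2$, and the map is $\beta$-smooth, $\beta>\nu+3d/2$, on regions with smooth boundaries. With $q=d/(2\nu+d)$, the rate is
\[
\min\big\{(nm^q)^{-\beta/(2\beta+d)},\ n^{-1/2}m^{-q(1-q)/2}\big\}+m^{-1/d},
\]
up to a logarithmic factor in the first regime. It is attained by the posterior of a truncated TCGP with a separate amplitude field. The second regime occurs only with many subjects. Its rate is free of $\beta$ and is polynomially faster than the single-image rate with pooled sample size. We also show that the truncated TCGP with a single field is consistent for every $n\ge1$ if $\beta>\nu$, that no method has this property if $\beta<\nu$, and we give conditions for exact selection of the active voxels.

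\vspace{6pt}
\noindent{\it Key words and phrases:} Gaussian process; Minimax rate; Multimodal correlation analysis; Phase transition; Posterior contraction.
\end{quotation}

\section{Introduction}

Many neuroimaging studies record two kinds of brain image on each participant, such as a resting-state scan and a task scan. The analyst wants to know where the two are correlated, with which sign, and how strongly. Li, Li and Kang (2024) cast this as the estimation of a sparse, piecewise smooth correlation map $\rho$, and introduced the thresholded correlation Gaussian process (TCGP) as a prior for it.

Their main theorem states that the posterior of $\rho$ and of the subject effects is consistent in $L_1$ if $C_0n^d\le m\le C_1n^{2\alpha\nu_0}$. Here $n$ counts subjects, $m$ counts voxels, $\alpha=\lceil d/2\rceil+1$ and $\nu_0<1$. The theorem gives no rate, so it does not say how subjects and voxels trade off. Its window also leaves out both very small and large cohorts. Their own application, with $n=904$, $m=117{,}293$ and $d=3$, has $m$ far below $n^d$.

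In this article, we determine the optimal rate for all $n$ as $m\to\infty$, and we exhibit posteriors that attain it. There are three regimes. With few subjects, each image is worth $m^q$ independent observations, and the usual nonparametric rate holds with sample size $nm^q$. Beyond an explicit number of subjects the rate improves to $n^{-1/2}m^{-q(1-q)/2}$. Eventually the voxel width $m^{-1/d}$ dominates.

Our work touches two literatures, one on thresholded priors and one on variance estimation for Gaussian fields.

For thresholded priors, Shi and Kang (2015) and Kang, Reich and Staicu (2018) studied consistency in image regression, and Roy and Lan (2022) obtained contraction rates for soft thresholding. Li and Ghosal (2017) obtained near-optimal rates for image boundaries from independent pixels. In our problem the target is a variance, and the voxels of one subject are strongly dependent, so these results do not apply.

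For Gaussian fields observed with noise, earlier results are of three kinds. The first concerns a constant variance and one image. Tang, Zhang and Banerjee (2021) found the rate $m^{-q/2}$ for maximum likelihood under an eigenvalue assumption, and Li, Sun and Zhu (2024) gave posterior contraction rates. The second concerns a varying variance and one image. Anderes and Stein (2011) proposed local likelihood methods, and Munk and Schmidt-Hieber (2010a,b) found the minimax rate $m^{-\beta/(4\beta+2)}$ for a modulated Brownian motion. This is the closest earlier result, and it has the form of our first regime with $n=1$ and $q=1/2$. The third concerns many curves on a common grid, where the rate for the mean function stalls at $n^{-1/2}$ however fine the grid is (Cai and Yuan, 2011). We know of no earlier result with our second regime.

The proofs have two main ingredients. First, we bound the statistical distance between two correlation maps from below, with no smoothness condition on either map or its support. Combined with the prior mass and entropy method of Ghosal, Ghosh and van der Vaart (2000), this gives consistency, selection and the first regime. Second, we show that the Fisher information grows with spatial frequency, and we exploit this through a Gaussian approximation of the posterior. The approximation needs only that the squared dimension be $o(n)$, the condition found by Katsevich (2023) in other models.

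Our hypotheses differ from those of Li, Li and Kang (2024), so our theorems do not contain their statement as a special case. We remove the relation between $m$ and $n$ and allow rough kernels, but we need smoother maps and boundaries, and we treat the subject effects as random. Our optimal rates are for priors truncated in a Karhunen--Lo\`eve basis, and the second regime uses a separate amplitude field. A weaker result, Proposition \ref{p:orig}, covers the untruncated prior.

Section 2 describes the model and the priors, and Section 3 states the results. Appendix A contains the proofs, and Appendix B the supporting lemmas.

\section{Spatially Varying Correlation Model}

\subsection{Model and priors}

Let $d\ge2$. Divide $\B=[0,1]^d$ into $m=k^d$ equal cubes, the voxels, and let $\B_m$ be the set of their centers. For $i=1,\dots,n$ and $v\in\B_m$, we observe
\begin{equation}\label{model}
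\begin{split}
Y_{1,i}(v)&=\sigma_+(v)E_{+,i}(v)+\sigma_-(v)E_{-,i}(v)+\varepsilon_{1,i}(v),\\
Y_{2,i}(v)&=\sigma_+(v)E_{+,i}(v)-\sigma_-(v)E_{-,i}(v)+\varepsilon_{2,i}(v).
\end{split}
\end{equation}
The subject effects $E_{\pm,i}\sim\mathrm{GP}(0,\kappa)$ and the errors $\varepsilon_{j,i}(v)\sim\mathrm N\{0,\tau_j^2(v)\}$ are independent. The parameter $\sigma=(\sigma_+,\sigma_-)$ satisfies $\sigma_\pm\ge0$ and $\sigma_+\sigma_-=0$. The correlation between the modalities is
\begin{equation}\label{rho}
\rho=\varrho(\sigma_+^2)-\varrho(\sigma_-^2),\qquad \varrho(y)=y\{(y+\tau_1^2)(y+\tau_2^2)\}^{-1/2}.
\end{equation}

\begin{assumption}\label{as}
The functions $\tau_1,\tau_2$ are known, positive and Lipschitz on $\B$. The correlation kernel is known, and $\kappa(v,v')=\int e^{\mathrm iz\T(v-v')}\hat\kappa(z)\,dz$ with $\hat\kappa(z)\asymp(1+|z|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$.
\end{assumption}

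Every Mat\'ern kernel qualifies. Assumption \ref{as} is in force unless we say otherwise.

Let $\psi_l(v)=\cos(\pi l\T v)+\sin(\pi l\T v)$ and $\lambda_l=\pi^d\hat\kappa(\pi l)$, $l\in\mathbb Z^d$. These form the Karhunen--Lo\`eve system of $\kappa$ made periodic with period 2. Fix $0<a_\omega<b_\omega$. Given a degree $K$, our priors take the form
\begin{equation}\label{prior}
\sigma_\pm=\max(w,a_\omega)\,I(\pm\xi>\omega),\qquad \xi=\sum_{\|l\|_\infty\le K}c_l\psi_l,
\end{equation}
with independent $c_l\sim\mathrm N(0,\lambda_l)$ and $\omega\sim\mathrm U(a_\omega,b_\omega)$.

The \emph{tied prior} sets $w=|\xi|$. Then $\sigma_\pm=G_\omega(\pm\xi)$ with $G_\omega(x)=xI(x>\omega)$. This is the TCGP with $\xi$ truncated, a step that Li, Li and Kang (2024) also take for computation. The \emph{free prior} lets $w$ be an independent copy of $\xi$ given $K$. It separates boundary from intensity, as in Li and Ghosal (2017). The degree is either fixed or \emph{random}, by which we mean $\Pi(K=j)\propto\exp(-j^d\log j)$, $j\ge1$; see Shen and Ghosal (2015) for such random series. The subject effects are never truncated.

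We remark on the role of the subject effects. Li, Li and Kang (2024) treat them as fixed in their theory, subject to $\sum_iE_{\pm,i}^2(v)=C_v$. If $C_v$ is prescribed, this constraint has probability zero under the Gaussian prior. If it is not, $(\sigma,E)$ and $(2\sigma,E/2)$ give the same distribution of the data. We therefore draw the true effects from $\mathrm{GP}(0,\kappa)$. This is the reading under which \eqref{rho} is the correlation of the data.

\subsection{Equivalent representation given the signs}

At a voxel where $\sigma_\pm>0$, put
\[
Z_i(v)=\frac{Y_{1,i}/\tau_1^2\pm Y_{2,i}/\tau_2^2}{(\tau_1^{-2}+\tau_2^{-2})^{1/2}}=t_vE_{\pm,i}(v)+\mathrm N(0,1),\qquad t_v=\sigma_\pm(\tau_1^{-2}+\tau_2^{-2})^{1/2}.
\]
The contrast $Y_{1,i}\mp Y_{2,i}$ there, and all data at inactive voxels, are noise independent of $Z_i$. Given the signs of $\rho$, the model thus reduces to $Z_i\sim\mathrm N(0,I+\Gamma)$. Here $\Gamma_{vv'}=t_v\kappa(v,v')t_{v'}$ for voxels of the same sign, and $\Gamma_{vv'}=0$ otherwise.

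Multiplying $\sigma$ by $1+f$ replaces $\Gamma$ by $(I+F)\Gamma(I+F)$, where $F=\diag(f)$. The covariance of $(I+\Gamma)^{-1/2}Z_i$ then becomes $I+V_f$, where, with $H=\Gamma(I+\Gamma)^{-1}$,
\begin{equation}\label{TSV}
T_f=(I+\Gamma)^{-1/2}F\Gamma^{1/2},\quad S_f=T_fH^{1/2}+H^{1/2}T_f\T,\quad V_f=S_f+T_fT_f\T .
\end{equation}
The Fisher information $\I$ of one subject at $f=0$ is given by $\|f\|_\I^2=f\T\I f=\|S_f\|_{\mathrm F}^2/2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

\section{Theory}

We first quantify identifiability. We then turn to consistency, contraction rates, lower bounds and selection.

\subsection{Notations and definitions}

Put $q=d/(2s)$ and $N=nm^q$. We write $C^\beta$ and $H^s$ for H\"older and Sobolev spaces, $\|\cdot\|_p$ for Lebesgue norms, $|\cdot|$ for the Euclidean norm, and $\|f\|_{p,m}^p=m^{-1}\sum_{v\in\B_m}|f(v)|^p$. The image $\bar\rho$ equals $\rho(v)$ on the voxel with center $v$. The constants $c,C>0$ may change from line to line and do not depend on $m$, $n$ or the true parameter, which carries the subscript 0.

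\begin{definition}\label{d1}
Fix $\beta>0$, $\gamma>3(2\beta+d)/q$ and $R\ge1$. The class $\Theta_\beta$ consists of all $\sigma_{\pm,0}=a_0I_{\Rc_\pm}$, with $\Rc_\pm=\{v\in\B:\pm\zeta_0(v)>1\}$, such that:
(i) $\|a_0\|_{C^\beta}\le R$, $\|\zeta_0\|_{C^\gamma}\le R$, and $a_0\ge a_\omega+1/R$ on $\Rc_+\cup\Rc_-$;
(ii) the set $\{v\in\B:||\zeta_0(v)|-1|\le t\}$ has volume at most $Rt$ for all $t>0$;
(iii) for $v\in\Rc_\pm$ and $t\le1/R$, the part of $\Rc_\pm$ within distance $t$ of $v$ contains a ball of radius $t/R$;
(iv) $||\zeta_0(v)|-1|\ge m^{-3}$ for all $v\in\B_m$.
\end{definition}

The jump of $\sigma_0$ may vary along the boundary. Condition (iii) holds for Lipschitz regions. Condition (iv) keeps voxel centers off the boundary. By the Borel--Cantelli lemma, for any fixed $\zeta$ and almost every $t>0$, it holds for $\zeta_0=\zeta/t$ and all large $m$.

\begin{definition}\label{d2}
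A pair $(\omega_0,g)$ is admissible for $\zeta_0$ if $\omega_0\in[a_\omega,b_\omega]$, $\|g\|_{C^\beta}\le R$, and $\omega_0+(\zeta_0\pm1)g\ge1/R$ on $\B$ for both signs. The class $\Theta_\beta^c$ consists of those $\sigma_0\in\Theta_\beta$ for which $\sigma_{\pm,0}=G_{\omega_0}(\pm\xi_0)$, where $\xi_0=\omega_0\zeta_0+(\zeta_0^2-1)g$ for an admissible pair.
\end{definition}

Members of $\Theta^c_\beta$ have the constant jump $\omega_0$. The factorization
\begin{equation}\label{factor}
\xi_0\mp\omega_0=(\zeta_0\mp1)\{\omega_0+(\zeta_0\pm1)g\}
\end{equation}
shows that $\zeta_0$ determines the regions, while $g$ determines the amplitude within them.

The effect $E_{\pm,i}$ enters the data only where $\sigma_\pm>0$, so we measure its error by
\[
L_E=\frac1n\sum_{i=1}^n\sum_\pm\big\|E_{\pm,i}I(\sigma_\pm>0)-E_{\pm,i,0}I(\sigma_{\pm,0}>0)\big\|_{1,m}.
\]
Let $\Pb$ be the joint law of the true effects, the data and one posterior draw. We write $X=O_P(r)$ if $\lim_{M\to\infty}\limsup_{m\to\infty}\sup\Pb(X>Mr)=0$, where the supremum is over all $n$ and $\sigma_0$ under consideration. This implies that the posterior probability of $\{X>M_mr\}$ tends to zero in probability for every $M_m\to\infty$. The symbol $o_P$ is uniform in the same way.

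Finally, let $p_\sigma$ be the density of one subject's data with the effects integrated out. Put $\KL(\sigma',\sigma)=\int p_{\sigma'}\log(p_{\sigma'}/p_\sigma)$ and $b(\sigma,\sigma')=-\log\int(p_\sigma p_{\sigma'})^{1/2}$.

\subsection{Quantitative identifiability and prior support}

For two parameters $\sigma,\sigma'$, define the relative discrepancy
\[
\Delta(v)=\max_\pm\frac{|\sigma_\pm^2(v)-\sigma_\pm'^2(v)|}{\max\{\sigma_\pm^2(v),\sigma_\pm'^2(v)\}},\qquad 0/0=0.
\]
It equals one exactly when $\rho(v)$ and $\rho'(v)$ have different signs, with $\sgn(0)=0$. Since $\varrho\le1$, $\varrho$ increases and $\varrho(y)/y$ decreases, we have $|\rho-\rho'|\le2\Delta$. Our first result needs no smoothness.

\begin{proposition}[Identifiability]\label{p:id}
Suppose the nonzero values of $\sigma$ and $\sigma'$ are at least $a_\omega$. Then, for $0<\delta\le1$,
\[
\#\{v\in\B_m:\Delta(v)\ge\delta\}\le Cm^{1-q}\,b(\sigma,\sigma')/\delta^2 .
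\]
Moreover, $\|\Delta\|_{1,m}^2\le Cm^{-q}b(\sigma,\sigma')$ and $\max_{\B_m}\Delta^2\le Cb(\sigma,\sigma')$.
\end{proposition}

From now on $\Delta$ compares a posterior draw with the truth. The next result converts prior support into posterior concentration.

\begin{proposition}\label{p:gen}
Let $(mn)^c\le D\le N$. Take the tied or the free prior, with random degree or with a fixed degree satisfying $K^d\log(mn)\le D$. Uniformly over those $\sigma_0\in\Theta_\beta$ for which
\begin{equation}\label{mass}
\Pi\{\sigma:n\KL(\sigma_0,\sigma)\le D\}\ge e^{-D},
\end{equation}
we have $b(\sigma,\sigma_0)=O_P(D/n)$ and $L_E\le O_P(m^{-(1-q)/2})+O_P(1)\|\Delta\|_{1,m}$.
\end{proposition}

\subsection{Posterior consistency and contraction rates}

Consistency requires no condition on the number of subjects. It holds for the tied prior even when the true jump varies along the boundary.

\begin{theorem}[Posterior consistency]\label{t:con}
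Let $\beta>\nu$, and take the tied prior with random degree. Then $\|\bar\rho-\rho_0\|_1+L_E=o_P(1)$ as $m\to\infty$, uniformly over $n\ge1$ and $\sigma_0\in\Theta_\beta$.
\end{theorem}

To state the rates, put
\[
r_{m,n}=\min\big\{N^{-\beta/(2\beta+d)},\ n^{-1/2}m^{-q(1-q)/2}\big\},\qquad n_*=m^{q(\beta-\nu)/s}.
\]
The first term attains the minimum exactly when $n\le n_*$. The following theorem is our main result.

\begin{theorem}[Posterior contraction]\label{t:rate}
In each of the two settings below,
\[
\|\rho-\rho_0\|_{1,m}=O_P(\epsilon),\quad \|\bar\rho-\rho_0\|_1=O_P(\epsilon+m^{-1/d}),\quad L_E=O_P(\epsilon+m^{-(1-q)/2}).
\]
(a) Let $\beta>s$ and $n\ge1$, and let the degree be random. Take the tied prior and $\sigma_0\in\Theta^c_\beta$, or the free prior and $\sigma_0\in\Theta_\beta$. Here
\[
\epsilon=\{\log(mn)/N\}^{\beta/(2\beta+d)}+m^{-q^2\beta/d}.
\]
(b) Let $\beta>s+d$, $n>n_*$ and $\sigma_0\in\Theta_\beta$. Take the free prior with $K=\lceil n^{1/(2d)}/\log n\rceil$. Here
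\[
\epsilon=n^{-1/2}m^{-q(1-q)/2}+n^{-1/4}m^{-1/2}.
\]
\end{theorem}

These rates, and the condition $\beta>\nu$ of Theorem \ref{t:con}, are matched by lower bounds.

\begin{theorem}[Lower bounds]\label{t:low}
Let $R$ and $m$ be sufficiently large.

\noindent(a) Let $\beta>0$ and $n\ge1$. For any estimators, and for each of the events
\[
\|\hat\rho-\rho_0\|_{1,m}\ge cr_{m,n},\qquad \|\hat\rho-\rho_0\|_1\ge c(r_{m,n}+m^{-1/d}),\qquad L_E\ge cm^{-(1-q)/2},
\]
some $\sigma_0\in\Theta_\beta^c$ gives that event probability at least $c$.

\noindent(b) Let $\beta<\nu$ and $n=1$. For any estimator, some $\sigma_0\in\Theta_\beta$ gives the event $\|\hat\rho-\rho_0\|_1\ge c$ probability at least $c$.
\end{theorem}

We draw three consequences.

First, let $\beta>s+d=\nu+3d/2$, and use setting (a) for $n\le n_*$ and setting (b) for $n>n_*$. In the former range $m^{-q^2\beta/d}\le r_{m,n}$. In the latter, $n^{-1/4}m^{-1/2}\le m^{-1/d}$. Hence the minimax $L_1$ rate over $\Theta_\beta$ is $r_{m,n}+m^{-1/d}$ for all $n$, and the posterior attains it. A logarithmic factor is lost only for $n\le n_*$, and $\beta$ is used only to locate $n_*$. The same holds for the joint loss $\|\bar\rho-\rho_0\|_1+L_E$, with $m^{-(1-q)/2}$ added to the rate. On the grid, the minimax rate is $r_{m,n}$ for all $n\le m^{3/2}$.

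Second, let $\beta>s$ and $\beta\ge q^{-2}$. Then $m^{-q^2\beta/d}\le m^{-1/d}$, so setting (a) alone is optimal in $L_1$ up to a logarithm for all $n$. Its priors do not depend on $m$, $n$ or $\beta$. For $d=3$ and the exponential kernel, this covers every $\beta>2$.

Third, the transition can lie inside the window of Li, Li and Kang (2024). For $d=3$, $\nu=9/2$ and $\beta=10$, the rate is $(nm^{1/4})^{-10/23}$ up to $n=m^{11/48}$. It is then $n^{-1/2}m^{-3/32}$ up to $n=m^{23/48}$, and $m^{-1/3}$ afterwards.

An informal reason for the second regime is as follows. A slow change in $\sigma$ resembles a subject effect, and shows only through local roughness. A fast change is unlike any subject effect, and is easier to see. The information at frequency $z$ is about $n\{m^q+\min(|z|^{2s},m)\}$, so the variance comes mainly from the $m^{q^2}$ frequencies with $|z|^{2s}\le m^q$. Their total is $m^{q^2}/N$. We do not know whether a posterior attains this rate when $\beta\le s+d$.

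\subsection{Selection consistency}

Theorem 3 of Li, Li and Kang (2024) asserts that the signs are recovered at every point of $\B$. That event forces $\xi(v_0)=\omega$ at any boundary point $v_0$ of $\Rc_+$ relative to $\B$, so it has prior and posterior probability zero. Recovery at every voxel is possible.

\begin{theorem}[Selection]\label{t:sel}
In setting (a) of Theorem \ref{t:rate}, the fraction of voxels with $\sgn\rho\ne\sgn\rho_0$ is $O_P(\epsilon^2)$. If $n/\{m^{qd/(2\beta)}\log(mn)\}\to\infty$ in that setting, and always in setting (b), the posterior probability that $\sgn\rho=\sgn\rho_0$ on all of $\B_m$ tends to one in probability.
\end{theorem}

Our last result applies to the untruncated TCGP and to any kernel.

\begin{proposition}\label{p:orig}
Let $\kappa$ be any correlation kernel, $\Pi$ any prior on $\sigma$, and $\sigma_0$ any parameter. Suppose that $\log m\le D=o(n)$ and $\Pi\{nm\sum_\pm\|\sigma_\pm-\sigma_{\pm,0}\|_{2,m}^2\le D\}\ge e^{-D}$. Then $\max_{\B_m}|\rho-\rho_0|=O_P\{(D/n)^{1/2}\}$.
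\end{proposition}

For example, let $\kappa$ be squared exponential, $\xi\sim\mathrm{GP}(0,\kappa)$ and $\sigma_\pm=G_\omega(\pm\xi)$. Let $\sigma_{\pm,0}=G_{\omega_0}(\pm\xi_0)$, with $\omega_0\in[a_\omega,b_\omega]$, with $\xi_0$ fixed in the reproducing kernel Hilbert space, and with $||\xi_0|-\omega_0|\ge m^{-3}$ on $\B_m$. Lemma 4.6 of van der Vaart and van Zanten (2009) gives $-\log\Pi(\|\xi\|_\infty\le t)\le C\log^{d+1}(1/t)$ for small $t$. By the Cameron--Martin theorem the same bound holds around $\xi_0$. Taking $t=(mn)^{-4}$ and $|\omega-\omega_0|\le t$ gives $D=C\log^{d+1}(mn)$. Uniform consistency and exact selection on $\B_m$ follow whenever $\log^{d+1}m=o(n)$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderes, E. B. and Stein, M. L. (2011). Local likelihood estimation for nonstationary random fields. {\it J. Multivariate Anal.} 102, 506--520.

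Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. {\it Ann. Statist.} 39, 2330--2355.

Fiedler, M. (1971). Bounds for the determinant of the sum of hermitian matrices. {\it Proc. Amer. Math. Soc.} 30, 27--31.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} 28, 500--531.

Kang, J., Reich, B. J. and Staicu, A.-M. (2018). Scalar-on-image regression via the soft-thresholded Gaussian process. {\it Biometrika} 105, 165--184.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv preprint.

Li, C., Sun, S. and Zhu, Y. (2024). Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. {\it J. Amer. Statist. Assoc.} 119. arXiv:2207.10239.

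Li, Meng and Ghosal, S. (2017). Bayesian detection of image boundaries. {\it Ann. Statist.} 45, 2190--2217.

Li, Moyan, Li, L. and Kang, J. (2024). Bayesian inference of spatially varying correlations via the thresholded correlation Gaussian process. arXiv:2411.18012.

Munk, A. and Schmidt-Hieber, J. (2010a). Nonparametric estimation of the volatility function in a high-frequency model corrupted by noise. {\it Electron. J. Stat.} 4, 781--821.

Munk, A. and Schmidt-Hieber, J. (2010b). Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045.

Roy, A. and Lan, Z. (2022). Double soft-thresholded model for multi-group scalar on vector-valued image regression. arXiv:2206.09819.

Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. {\it Scand. J. Stat.} 42, 1194--1213.

Shi, R. and Kang, J. (2015). Thresholded multiscale Gaussian processes with application to Bayesian feature selection for massive neuroimaging data. arXiv:1504.06074.

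Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. {\it J. R. Stat. Soc. Ser. B} 83, 1044--1070.

Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. {\it Ann. Statist.} 37, 2655--2675.
\par}

\appendix

\section{Proofs}

Throughout, $m$ is large and $J=m^{1/(2s)}$, so that $J^d=m^q$ and $J^{2\nu}=m^{1-q}$. The eigenvalues $\mu_j(\cdot)$ of a matrix are in decreasing order. For $A\subset\B_m$, let $\kappa_A=\{\kappa(v,v')\}_{v,v'\in A}$. With $A_\pm=\Rc_\pm\cap\B_m$, define the nonnegative quadratic form
\[
Q(f)=\sum_\pm\tr\{(I+\kappa_{A_\pm})^{-1}F\kappa_{A_\pm}F\}.
\]

Fix a real Schwartz function $\varphi$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]^d$. Put $u^{(K)}=u*K^d\varphi(K\cdot)$. Then
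\begin{equation}\label{jackson}
\|u^{(K)}\|_{C^\beta}\le C\|u\|_{C^\beta},\qquad \|u-u^{(K)}\|_\infty\le CK^{-\beta}\|u\|_{C^\beta}.
\end{equation}
We extend $a_0$, $\zeta_0$ and $g$ to 2-periodic functions with comparable H\"older norms. For 2-periodic $u$, the function $u^{(K)}$ is a trigonometric polynomial of degree at most $K/3$. Fix also a smooth function $\Lambda\ge a_\omega/2$ with $\Lambda(x)=|x|$ for $|x|\ge a_\omega$.

\subsection{Proof of Proposition \ref{p:id}}

Suppose $\{\Delta\ge\delta\}$ is not empty. It is a union of four sets, according to the sign and to which parameter is larger. By symmetry, let the largest be
\[
A=\{v\in\B_m:\sigma_+(v)>0,\ \sigma_+'^2(v)\le(1-\delta)\sigma_+^2(v)\}.
\]
Discarding data cannot increase $b$. We keep only $(Y_1+Y_2)/(\tau_1^2+\tau_2^2)^{1/2}$ on $A$. Its covariance is $I+P\kappa_AP$ under $\sigma$ and $I+P'\kappa_AP'$ under $\sigma'$. The matrices $P,P'$ are diagonal, with $P\succeq cI$ and $P'^2\preceq(1-\delta)P^2$.

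Let $x_j=\mu_j(P\kappa_AP)=\mu_j(\kappa_A^{1/2}P^2\kappa_A^{1/2})$, and define $x_j'$ likewise. Then $x_j\ge c\mu_j(\kappa_A)$ and $x_j'\le(1-\delta)x_j$. For centered Gaussian laws with covariances $\Sigma,\Sigma'$,
\[
b=\tfrac12\log\det\{(\Sigma+\Sigma')/2\}-\tfrac14\log(\det\Sigma\det\Sigma').
\]
Fiedler (1971) proved that $\det(\Sigma+\Sigma')\ge\prod_j\{\mu_j(\Sigma)+\mu_j(\Sigma')\}$ for positive semidefinite matrices. Hence
\[
b\ge-\frac14\sum_j\log\Big\{1-\Big(\frac{x_j-x_j'}{2+x_j+x_j'}\Big)^2\Big\}\ge c\delta^2\sum_j\min\{\mu_j(\kappa_A),1\}^2 .
\]
By Lemma \ref{l:eig} the last sum is at least $cm^{q-1}\#A$, which proves the first claim. The sum is also at least one, because $\mu_1(\kappa_A)\ge1$. This proves the bound on $\max\Delta$. Finally,
\[
\|\Delta\|_{1,m}\le\int_0^1\min(1,Cm^{-q}b/\delta^2)\,d\delta\le C(m^{-q}b)^{1/2}.
\]
\eop

\subsection{Proof of Proposition \ref{p:gen}}

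Let $\ell(\sigma)$ be the log-likelihood ratio of $\sigma$ to $\sigma_0$ for all $n$ subjects. Write $b=b(\sigma,\sigma_0)$, and fix a large $M$.

\emph{Step 1: the denominator.} On the set in \eqref{mass},
\[
\Eb_0\max(-\ell,0)\le n\KL(\sigma_0,\sigma)+\Eb_0e^\ell\le D+1.
\]
By Jensen's and Markov's inequalities, with probability at least $1-2/M$,
\begin{equation}\label{den}
\int e^\ell\,d\Pi\ge e^{-(M+1)D}.
\end{equation}
On this event, $\{\ell<-(M+2)D\}$ has posterior mass at most $e^{-D}$. By Fubini's theorem, a set of prior mass at most $e^{-(M+2)D}$ has expected posterior mass at most $e^{-D}$ on this event.

\emph{Step 2: an exponential inequality.} Let $X_i=\{Y_{j,i}(v)/\tau_j(v)\}_{j,v}\in\mathbb R^{2m}$. Its precision matrix under $\sigma$ satisfies $\Omega_\sigma\preceq I$. Put
\[
W(\sigma)=\sum_i|(\Omega_\sigma-\Omega_{\sigma_0})X_i|^2,\qquad \bar\Omega=(\Omega_\sigma+\Omega_{\sigma_0})/2 .
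\]
Let $y_j\in(-1,1)$ be the eigenvalues of $\bar\Omega^{-1/2}(\Omega_\sigma-\Omega_{\sigma_0})\bar\Omega^{-1/2}/2$. Then $e^{-b}=\prod_j(1-y_j^2)^{1/4}$, and $e^b(p_\sigma p_{\sigma_0})^{1/2}$ is the density under which $X_i\sim\mathrm N(0,\bar\Omega^{-1})$. Under that law, since $\bar\Omega\preceq I$, we have $|(\Omega_\sigma-\Omega_{\sigma_0})X_i|^2\le4\sum_jy_j^2z_j^2$ with independent standard normal $z_j$. Using $1-x/4\ge(1-x)^{1/4}$, we get
\begin{equation}\label{expineq}
\Eb_0\exp\Big(\frac\ell2+\frac W{32}+\frac{nb}2\Big)\le e^{-nb/2}\prod_j(1-y_j^2/4)^{-n/2}\le1 .
\end{equation}

\emph{Step 3: uniformity.} Let $\mathcal S$ be the set where $K\le\bar K$ and all coefficients are at most $mn$ in absolute value. For a fixed degree take $\bar K=K$. For a random degree take $\bar K=\lceil\{C_MD/\log(mn)\}^{1/d}\rceil$, and note that $\log\bar K\ge c\log(mn)$. In both cases $\Pi(\mathcal S^c)\le e^{-(M+2)D}$ for suitable $C_M$.

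The signs on $\B_m$ are determined by the $2m$ linear forms $\pm\xi(v)-\omega$ in $p=(2\bar K+1)^d+1$ variables. By Sauer's lemma there are at most $(2m+1)^p$ sign patterns. Given the pattern, $\Omega_\sigma^{-1}$ is a Lipschitz function of the coefficients on $\mathcal S$, with a constant polynomial in $mn$. So $\mathcal S$ splits into at most $\exp(C_MD)$ cells, on each of which $\Omega_\sigma^{-1}$ varies by at most $(mn)^{-2}$ in operator norm.

The event $\sum_i|X_i|^2\le(mn)^2$ has probability tending to one. On it, because $\Omega_\sigma\preceq I$, each of $\ell$, $W$ and $nb$ varies by at most $C$ on a cell. Apply \eqref{expineq} and Markov's inequality at one point of each cell. With probability tending to one, $\ell/2+W/32+nb/2\le C_MD$ throughout $\mathcal S$. Together with Step 1, this gives
\begin{equation}\label{Wb}
W+nb=O_P(D).
\end{equation}

\emph{Step 4: the subject effects.} Fix a sign and omit it from the notation. Let $\hat\eta_i^\sigma$ be the conditional mean of $\sigma E_i$ given the data under $\sigma$. It is a fixed bounded linear image of $(I-\Omega_\sigma)X_i$, so $\sum_i|\hat\eta_i^\sigma-\hat\eta_i^{\sigma_0}|^2\le CW$. Since $\sigma_0\le R$ and the nonzero values of $\sigma$ are at least $a_\omega$, at every voxel
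\begin{align*}
|E_iI(\sigma>0)-E_{i,0}I(\sigma_0>0)|\le{}&|E_i-\hat\eta_i^\sigma/\sigma|\,I(\sigma>0)+C|\hat\eta_i^\sigma-\hat\eta_i^{\sigma_0}|\\
&+C|\hat\eta_i^{\sigma_0}-\sigma_0E_{i,0}|+C\Delta|E_{i,0}|.
\end{align*}
Given $\sigma$ and the data, the covariance of $E_i$ on $A=\{\sigma>0\}$ is at most $(\kappa_A^{-1}+cI)^{-1}$. Its trace is at most $Cm^q$ by Lemma \ref{l:Q}(ii). The same holds for $E_{i,0}$ under $\sigma_0$. So the first and third terms, averaged over $i$ and $v$, are $O_P(m^{-(1-q)/2})$. The same is true of the second, by \eqref{Wb} and $D\le N$. The fourth averages to at most $C\|\Delta\|_{1,m}\,n^{-1}\sum_i\|E_{i,0}\|_\infty$, and $\Eb\|E_{i,0}\|_\infty<\infty$. \eop

\subsection{Proof of Theorem \ref{t:con}}

By Definition \ref{d1}(i) and (ii), the voxels on which $\sgn\rho_0$ is not constant have total volume at most $Cm^{-1/d}$. Therefore
\begin{equation}\label{pixel}
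\|\bar\rho-\rho_0\|_1\le\|\rho-\rho_0\|_{1,m}+Cm^{-\min(\beta,1)/d}.
\end{equation}
By Propositions \ref{p:id} and \ref{p:gen}, it suffices to verify \eqref{mass} with some $D=o(N)$, since $D$ can always be enlarged to exceed $N^{1/2}$.

Fix $0<h<1$. Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. Put $\chi_h=\chi\{(|\zeta_0|-1)/h\}$ and
\[
g=\chi_h\,\frac{\sgn(\zeta_0)a_0-a_\omega\zeta_0}{\zeta_0^2-1},\qquad
\xi_h=a_\omega\zeta_0+(\zeta_0^2-1)g=(1-\chi_h)a_\omega\zeta_0+\chi_h\sgn(\zeta_0)a_0 .
\]
Where $\chi_h=0$ we have $g=0$. Elsewhere in $\B$, $\sgn(\zeta_0)\xi_h-a_\omega\ge\min(a_\omega h/2,1/R)$. By \eqref{factor}, the pair $(a_\omega,g)$ is admissible, with $R$ replaced by a constant depending on $h$.

Apply Lemma \ref{l:mass}(i) to this pair with $K=\lfloor m^{q/(2\beta+d)}\rfloor$, for which $K^d\log(mn)=o(N)$. It remains to bound $Q(f^*)$. Multiply $f^*$ by $\chi\{1+(|\zeta_0|-1)/h\}$, and by a smooth cutoff that equals one on $\B$ and vanishes at distance $h$ from it. The product $f$ agrees with $f^*$ on $A_+\cup A_-$. It satisfies $\|f\|_\infty\le C$ and $\|f\|_{C^\beta}\le C_h$.

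On $\B\cap\{||\zeta_0|-1|>h\}$ we have $|f|\le C_hK^{-\beta}$. By Definition \ref{d1}(ii) and the Lipschitz continuity of $\zeta_0$, it follows that $\|f\|_2^2+\|f\|_{2,m}^2\le Ch+o(1)$. Choose $\nu<\beta'<\min(\beta,s)$. Both $\|f^{(J)}\|_{H^s}^2$ and $m\|f-f^{(J)}\|_\infty^2$ are at most $C_hJ^{2s-2\beta'}=o(m^q)$. Lemma \ref{l:Q}(i), applied to $f^{(J)}$ and $f-f^{(J)}$, gives $Q(f^*)\le\{Ch+o(1)\}m^q$.

Thus \eqref{mass} holds with $D=\{Ch+o(1)\}N$, where $C$ does not depend on $h$. Letting $h\to0$ slowly with $m$ completes the proof. \eop

\subsection{Proof of Theorem \ref{t:rate}(a)}

Take
\[
K=\big\lfloor\min\big[\{N/\log(mn)\}^{1/(2\beta+d)},\ m^{q/(2s)}\big]\big\rfloor .
\]
Then $K\ge c(m^q/\log m)^{1/(2\beta+d)}$, so $m^3K^{-\gamma}\to0$. Since $K^{2s}\le m^q$, Lemma \ref{l:mass} gives \eqref{mass} for any $D\ge C\{K^d\log(mn)+NK^{-2\beta}\}$. As $q/(2s)=q^2/d$, we may take $D=CN\epsilon^2$. This lies between $(mn)^c$ and $N$. Propositions \ref{p:id} and \ref{p:gen} give $\|\Delta\|_{1,m}=O_P(\epsilon)$ and the bound on $L_E$. The rest follows from $|\rho-\rho_0|\le2\Delta$ and \eqref{pixel}. \eop

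\subsection{Proof of Theorem \ref{t:rate}(b)}

Let $L=(2K+1)^d$. Since $n>n_*$ and $\beta-\nu>3d/2$, we have $\log(mn)\le C\log n$ and $m^{q/(2s)}\le n^{1/(3d)}\le K$. Since $\beta-s>d$,
\begin{equation}\label{under}
n(m^q+K^{2s})K^{-2\beta}\le2nK^{2s-2\beta}\to0 .
\end{equation}
By Lemma \ref{l:mass}, \eqref{mass} holds with $D=CL\log(mn)$. As $d\ge2$, we have $D=o(n^{1/2})$. It suffices to show $\|\Delta\|_{1,m}=O_P(\epsilon)$, because the other claims then follow as in part (a).

\emph{Step 1: localization.} By Proposition \ref{p:gen}, $b=b(\sigma,\sigma_0)=O_P(D/n)$. By Proposition \ref{p:id}, $\max\Delta=o_P(1)$. So, with probability tending to one, all signs are correct and $w>a_\omega$ on $A=A_+\cup A_-$. Put $f=w/a_0-1$ on $A$, and compute \eqref{TSV} at $\sigma_0$.

When $b\le1$, the eigenvalues of $I+V_f$ lie in a fixed compact subset of $(0,\infty)$. Hence $\|V_f\|_{\mathrm F}^2\le Cb$ and $\KL(\sigma,\sigma_0)\le Cb$. Integrating the first bound of Proposition \ref{p:id} against $2\delta\,d\delta$ over $[1/m,1]$ gives $m^{q-1}|f|^2\le C(m^{-1}+b\log m)=o_P(1)$. Lemma \ref{l:KL} then gives $\|T_f\|_{\mathrm F}=o_P(1)$. By Lemma \ref{l:fisher},
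\[
\|S_f\|_{\mathrm F}\le\|V_f\|_{\mathrm F}+\|T_f\|_{\mathrm F}^2\le Cb^{1/2}+o_P(1)\|S_f\|_{\mathrm F}.
\]
Therefore $n\|f\|_\I^2=O_P(D)$.

Let $\vartheta\in\mathbb R^L$ be the coefficient vector of $w$. Then $f=f(\vartheta)=\Phi\vartheta-\mathbf 1$, where $\Phi_{vl}=\psi_l(v)/a_0(v)$. Fix a large $M$ and define the convex set
\[
U=\{\vartheta:n\|f(\vartheta)\|_\I^2\le MD\}.
\]
By Lemma \ref{l:fisher}, $\max_A|f|\le C\|f\|_\I$, so $w>a_\omega$ on $A$ for all $\vartheta\in U$. By the preceding paragraph, we may condition the posterior on correct signs and $\vartheta\in U$. Under the free prior with fixed degree, $\vartheta$ is independent of the signs. The conditional posterior of $\vartheta$ is thus proportional to $e^{\ell}I_U$ times its Gaussian prior, where
\[
\ell=-\frac n2\Big[\log\det(I+V_f)+\tr\{(I+V_f)^{-1}(I+\Xi)\}-\tr(I+\Xi)\Big].
\]
Here $I+\Xi$ is the average of $z_iz_i\T$ over the standard normal vectors $z_i=(I+\Gamma)^{-1/2}Z_i$.

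\emph{Step 2: a Gaussian comparison law.} Put
\[
\ell_0=\frac n2\tr(S_f\Xi)-\frac n2\|f\|_\I^2=f\T u-\frac n2f\T\I f .
\]
The random vector $u$ so defined has mean zero and covariance $n\I$. Let $\mathcal N$ be the Gaussian law on $\mathbb R^L$ proportional to $e^{\ell_0}$ times the prior. Its precision is $P=n\Phi\T\I\Phi+\diag(\lambda_l^{-1})$. The matrix $\Upsilon=\Phi P^{-1}\Phi\T$ has rank at most $L$ and satisfies $\Upsilon\preceq(n\I)^{-1}$. A draw from $\mathcal N$ gives
\[
f=\bar f+\Upsilon u+\Upsilon^{1/2}z,
\]
where $z$ is standard normal and independent of the data. The vector $\bar f$ is the value of $f$ at the minimizer of $n\|f(\vartheta)\|_\I^2+\sum_l\vartheta_l^2/\lambda_l$. Compare this minimizer with the coefficients of $a_0^{(K)}$. By Lemma \ref{l:fisher}, Lemma \ref{l:mass}(ii) and \eqref{under}, $n\|\bar f\|_\I^2\le C$.

The covariance of $\Upsilon u$ is $\Upsilon(n\I)\Upsilon\preceq\Upsilon$. Averaging over the data and the draw, and using Lemma \ref{l:fisher} again, we obtain
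\begin{equation}\label{moments}
\Eb\, n\|f\|_\I^2\le C+2L,\qquad \Eb|f|^2\le Cm^{1-q}/n+2\tr\Upsilon .
\end{equation}
Since $L=o(D)$, the first bound shows that $\mathcal N(U^c)=o_P(1)$. The trace of $\Upsilon$ is at most the sum of the $L$ largest eigenvalues of $(n\I)^{-1}$. By Lemma \ref{l:fisher}, and Lemma \ref{l:Q}(ii) with $x=m^{1-q}$,
\[
n\tr\Upsilon\le CL+C\sum_\pm\sum_j\min\{m^{1-q},\mu_j(\kappa_{A_\pm})\}\le C(L+m^{1-q+q^2}).
\]
As $L\le n^{1/2}$, the second bound in \eqref{moments} becomes
\begin{equation}\label{gaussrisk}
\Eb|f|^2/m\le C\{n^{-1}m^{-q(1-q)}+n^{-1/2}m^{-1}\}\le C\epsilon^2 .
\end{equation}

\emph{Step 3: the gradient of the remainder.} Let $\mathcal V$ be the span of $\mathbf 1$ and the columns of $\Phi$. Consider $f,h\in\mathcal V$ with $\|f\|_\I\le(MD/n)^{1/2}$ and $\|h\|_\I\le1$. Put
\[
G(f,h)=(I+V_f)^{-1}(S_h+T_fT_h\T+T_hT_f\T)(I+V_f)^{-1}-S_h .
\]
Direct differentiation shows that the derivative of $\ell-\ell_0$ at $f$ in the direction $h$ is
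\[
\frac n2\tr\{G(f,h)\Xi\}-\frac n2\tr\{G(f,h)V_f+S_hT_fT_f\T\}.
\]
By Lemma \ref{l:fisher}, the norms $\|T_f\|_{\mathrm F}$, $\|V_f\|_{\mathrm F}$ and $\|G(f,h)\|_{\mathrm F}$ are at most $C\|f\|_\I$, and $G$ is Lipschitz on this set with a bounded constant. So the second term is at most $CMD$ in absolute value.

For the first term, Bernstein's inequality gives, for a fixed symmetric $G$ and $1\le x\le n$,
\[
\Pb\big\{|\tr(G\Xi)|>C\|G\|_{\mathrm F}(x/n)^{1/2}\big\}\le2e^{-x}.
\]
The pairs $(f,h)$ have a net of mesh $1/(mn)$ in $\|\cdot\|_\I$ with at most $e^{CD}$ points. Also $\Eb\|\Xi\|_{\mathrm F}^2\le2m^2/n$, so passing to the net changes $n\tr(G\Xi)$ by $o_P(1)$. A union bound with $x$ a large multiple of $D$ shows that the first term is $O_P(D)$, uniformly in $(f,h)$.

Since $n\|\Phi\vartheta\|_\I^2\le\vartheta\T P\vartheta$, the function $\ell-\ell_0$ is Lipschitz on $U$ in the norm $(\vartheta\T P\vartheta)^{1/2}$, with constant $\eta=O_P(D/n^{1/2})=o_P(1)$.

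\emph{Step 4: conclusion.} Extend $\ell-\ell_0$ from $U$ to $\mathbb R^L$ with the same Lipschitz constant, subtract its $\mathcal N$-mean, and call the result $\mathcal L$. Gaussian concentration gives $\int e^{2\mathcal L}d\mathcal N\le e^{2\eta^2}$, and Jensen's inequality gives $\int e^{\mathcal L}d\mathcal N\ge1$. Hence
\[
\int(e^{\mathcal L}-1)^2\,d\mathcal N\le e^{2\eta^2}-1=o_P(1).
\]
With $\mathcal N(U^c)=o_P(1)$, this shows $\int|e^{\mathcal L}I_U-1|\,d\mathcal N=o_P(1)$. The conditional posterior is proportional to $e^{\mathcal L}I_U\,d\mathcal N$, so it is within $o_P(1)$ of $\mathcal N$ in total variation. When the signs are correct, $\Delta\le2|f|$ on $A$ and $\Delta=0$ elsewhere. By \eqref{gaussrisk} and Markov's inequality, $\|\Delta\|_{1,m}=O_P(\epsilon)$. \eop

\subsection{Proof of Theorem \ref{t:low}}

Let $\omega_0=(a_\omega+b_\omega)/2$ and $\zeta_0(v)=1+v_1-\lfloor k/2\rfloor/k$, where $v_1$ is the first coordinate of $v$. Then $\Rc_+$ is a box, $\Rc_-$ is empty, and $|\zeta_0-1|\ge1/(2k)$ on $\B_m$.

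(a) Put $K=\min\{N^{1/(2\beta+d)},m^{q/(2s)}\}$ and $\delta=c_0(K^d/N)^{1/2}$. Then $\delta=c_0r_{m,n}\le c_0K^{-\beta}$. Take a smooth nonnegative bump $\phi$, and $p\asymp K^d$ translates $\phi_j$ of $\phi(K\cdot)$ with disjoint supports in $[3/4,1]^d$. For $\theta\in\{0,1\}^p$, let
\[
\xi_0=\omega_0\zeta_0+\delta\sum_j\theta_j\phi_j .
\]
This defines a member of $\Theta_\beta^c$, with $g=\delta\sum_j\theta_j\phi_j/(\zeta_0^2-1)$.

Switching $\theta_j$ from 0 to 1 multiplies the amplitude by $1+f$, where $f=\delta\phi_j/(\omega_0\zeta_0)$. By Lemmas \ref{l:Q}(i) and \ref{l:KL}, the two samples have Kullback--Leibler divergence at most $Cn\delta^2K^{-d}(m^q+K^{2s})\le Cc_0^2$. Choose $c_0$ so that this is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator of $\theta$ has expected Hamming error at least $p/4$ for some $\theta$. The error therefore exceeds $p/8$ with probability at least $1/8$.

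Given $\hat\rho$, estimate $\theta_j$ by the nearer of the two candidates on the support of $\phi_j$. Each wrong coordinate contributes at least $c\delta K^{-d}$ to the loss. This holds for both $\|\cdot\|_1$ and $\|\cdot\|_{1,m}$, since $K=o(k)$. The lower bound $cr_{m,n}$ follows.

Next take $\xi_0=\omega_0\zeta_0$, and threshold it at $\omega_0$ or at $\omega_0\{1+1/(4k)\}$. Both choices lie in $\Theta^c_\beta$, the second with $\zeta_0$ divided by $1+1/(4k)$. They agree on $\B_m$, and their correlation maps are $c/k$ apart in $L_1$. This gives the bound $cm^{-1/d}$.

Even if $\sigma_0$ is known, Lemma \ref{l:fisher} shows that $E_{+,i,0}(v)$, $v\in A_+$, is conditionally Gaussian given the data with variance at least $cm^{q-1}$. Any estimate of it errs by at least $cm^{(q-1)/2}$ with probability at least $1/2$. With probability at least $1/4$, this happens for at least a quarter of the pairs $(i,v)$. The bound on $L_E$ follows.

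(b) For $j=1,2$, let $\mathcal U_j$ be the ball of radius $1/4$ in $C^\beta(\B)$ around the constant $a_\omega+j$. The paths of $\mathrm{GP}(0,\kappa)$ lie in $C^{\beta'}$ for every $\beta'<\nu$, and hence in a separable subspace of $C^\beta$. Constants belong to its reproducing kernel Hilbert space. So $\mathcal U_j$ has probability $\pi_j>0$.

Let $P_j$ be the law of the data when $a_0$ is drawn from $\mathrm{GP}(0,\kappa)$ conditioned on $\mathcal U_j$. The data depend on $(a_0,E_{+,1,0})$ only through the product $a_0E_{+,1,0}$. Let $P_*$ be their law when one factor is conditioned on $\mathcal U_1$ and the other on $\mathcal U_2$. Then $P_1\ge\pi_2P_*$ and $P_2\ge\pi_1P_*$. The correlation maps arising from $\mathcal U_1$ and from $\mathcal U_2$ are more than $2c$ apart in $L_1$. So, for some $j$, the estimator is farther than $c$ from all maps arising from $\mathcal U_j$ with $P_*$-probability at least $1/2$. This event has $P_j$-probability at least $\min(\pi_1,\pi_2)/2$. \eop

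\subsection{Proofs of Theorem \ref{t:sel} and Proposition \ref{p:orig}}

For Theorem \ref{t:sel}, apply Proposition \ref{p:id} with $\delta=1$ and $b=O_P(D/n)$. The fraction of wrong signs is $O_P(D/N)$, and with probability tending to one there are none if $D=o(n)$. In setting (b), $D=o(n^{1/2})$. In setting (a), $D=CN\epsilon^2$ and
\[
D/n\le C\{m^{qd/(2\beta)}\log(mn)/n\}^{2\beta/(2\beta+d)}+Cm^{q(1-\beta/s)},
\]
which tends to zero under the stated condition. \eop

For Proposition \ref{p:orig}, conditioning on the subject effects gives
\[
\KL(\sigma_0,\sigma)\le Cm\sum_\pm\|\sigma_\pm-\sigma_{\pm,0}\|^2_{2,m}.
\]
So \eqref{den} holds with $D$ replaced by $CD$. Put
\[
\hat y_\pm=\log\Big\{\frac1n\sum_i(Y_{1,i}\pm Y_{2,i})^2\Big\},\qquad y_\pm^\sigma=\log(4\sigma_\pm^2+\tau_1^2+\tau_2^2).
\]
Under $\sigma$, at each voxel, $\hat y_\pm-y_\pm^\sigma$ is distributed as $\log(\chi_n^2/n)$. Its absolute value exceeds $x\le1$ with probability at most $2e^{-cnx^2}$.

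Take $x=M'(D/n)^{1/2}$, and let $\mathcal A$ be the event $\max_{v,\pm}|\hat y_\pm-y_\pm^{\sigma_0}|\le x$. For large $M'$, its probability under $\sigma_0$ tends to one. Under any $\sigma$ with $\max_{v,\pm}|y_\pm^\sigma-y_\pm^{\sigma_0}|>2x$, its probability is at most $2e^{-cM'^2D}$. By Fubini's theorem, the expected posterior mass of these $\sigma$, on $\mathcal A$ and the event \eqref{den}, tends to zero when $M'$ is large relative to $M$. Finally, $\varrho(y)$ is a Lipschitz function of $\log(4y+\tau_1^2+\tau_2^2)$, because $0\le\varrho'(y)\le\varrho(y)/y$. \eop

\section{Additional Lemmas}

For $0<r\le1$, let $\mathcal G_r(v,v')=r^{2\nu}\exp\{-|v-v'|^2/(2r^2)\}$. Its spectral density is a constant times $r^{2s}e^{-r^2|z|^2/2}\le C(1+|z|^2)^{-s}$. Hence, as matrices on any $A\subset\B_m$,
\begin{equation}\label{dom}
\kappa_A\succeq c\,\mathcal G_r .
\end{equation}

\begin{lemma}\label{l:eig}
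For every $A\subset\B_m$, $\sum_j\min\{\mu_j(\kappa_A),1\}^2\ge cm^{q-1}\#A$.
\end{lemma}

\noindent{\it Proof}: Let $j_0=\lfloor\log_2J\rfloor$. For $0\le j\le j_0$, partition $\B$ into dyadic cubes of side $2^{-j}$. Call such a cube heavy if it contains at least $2^{2\nu j}$ points of $A$, and let $N_j$ count the heavy cubes at level $j$. If $A$ is not empty, $\B$ itself is heavy. Assign each point of $A$ to the smallest heavy cube that contains it.

A cube at level $j<j_0$ receives points only from children that are not heavy, so it receives at most $C2^{2\nu j}$. A cube at level $j_0$ contains at most $Cm/J^d\le C2^{2\nu j_0}$ voxel centers. Thus
\[
\#A\le C\sum_{j\le j_0}N_j2^{2\nu j}\le Cm^{1-q}\max_jN_j .
\]
Fix a maximizing $j$. Form $A'\subset A$ by taking exactly $\lceil2^{2\nu j}\rceil$ points from each heavy cube at that level. On $A'$, the matrix $\mathcal G_{2^{-j}}$ has bounded row sums, hence bounded eigenvalues. Its diagonal blocks show that its squared Frobenius norm is at least $cN_j$. So $\sum_i\min\{\mu_i(\mathcal G_{2^{-j}}),1\}^2\ge cN_j$. The lemma follows from \eqref{dom} and eigenvalue interlacing. \eop

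\begin{lemma}\label{l:Q}
(i) For every $f$, $Q(f)\le m\|f\|_{2,m}^2$. For $f\in H^s(\mathbb R^d)$,
\[
Q(f)\le C\{m^q(\|f\|_2^2+\|f\|_{2,m}^2)+\|f\|_{H^s}^2\}.
\]
(ii) For $A\subset\B_m$ and $1\le x\le m$, $\sum_j\min\{x,\mu_j(\kappa_A)\}\le Cx(m/x)^q$.

\noindent(iii) For $A\subset\B_m$, $\kappa_A\succeq c\mathbf 1\mathbf 1\T$.
\end{lemma}

\noindent{\it Proof}: For $u\in H^s(\mathbb R^d)$ and a vector $y$, Fourier inversion and the Cauchy--Schwarz inequality give $|\sum_{v\in A}y_vu(v)|^2\le C\|u\|_{H^s}^2\,y^*\kappa_Ay$. Equivalently, $u^*\kappa_A^{-1}u\le C\|u\|_{H^s}^2$. A smooth compactly supported $u$ equal to one on $\B$ gives (iii).

Let $e_z(v)=e^{\mathrm iz\T v}$. Then
\[
\tr\{(xI+\kappa_A)^{-1}F\kappa_AF\}=\int(fe_z)^*(xI+\kappa_A)^{-1}(fe_z)\,\hat\kappa(z)\,dz .
\]
The quadratic form in the integrand is at most $\sum_Af^2/x$, which gives the first claim of (i). It is also at most
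\[
C\|fe_z\|_{H^s}^2\le C\{\|f\|_{H^s}^2+(1+|z|^2)^s\|f\|_2^2\}.
\]
Use the latter bound for $|z|\le(m/x)^{1/(2s)}$ and the former elsewhere. The integral is at most
\[
C\{(m/x)^q(\|f\|_2^2+\|f\|_{2,m}^2)+\|f\|_{H^s}^2\}.
\]
Taking $x=1$ gives (i). Taking $f=1$ on $\B$ gives (ii), because $\min(x,\mu)\le2x\mu/(x+\mu)$. \eop

\medskip
In the next two lemmas, $\sigma$ and $\sigma'$ have the same signs on $\B_m$ as some $\sigma_0\in\Theta_\beta$, and their nonzero values lie in a fixed compact subset of $(0,\infty)$. The quantities in \eqref{TSV} are computed at $\sigma$. All matrices are block diagonal, and $\kappa_A$ stands for $\kappa_{A_+}\oplus\kappa_{A_-}$.

\begin{lemma}\label{l:fisher}
At every active voxel, $H_{vv}\asymp(H^2)_{vv}\asymp m^{q-1}$. Moreover, $\|f\|_\I^2\asymp\|T_f\|_{\mathrm F}^2\asymp Q(f)$, and
\[
\I\succeq c\{m^{q-1}I+(I+\kappa_A)^{-1}\}.
\]
In particular, $\max_v|f(v)|\le C\|f\|_\I$.
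\end{lemma}

\noindent{\it Proof}: The entry $H_{vv}$ is the conditional variance of $t_vE(v)$ given $Z$. By Definition \ref{d1}(iii), the region of $v$ contains a ball of radius $1/(RJ)$ within distance $1/J$ of $v$. The number of voxel centers $u$ in this ball is of order $m^{1-q}$, which tends to infinity.

Fix an integer $p>\nu$. Least squares on these centers yields weights $y_u$, with $|y_u|\le Cm^{q-1}$, that reproduce at $v$ all polynomials of degree below $p$. Indeed, the normalized Gram matrix of the rescaled monomials converges uniformly to its nonsingular continuous counterpart. By Taylor's theorem, $|1-\sum_uy_ue^{\mathrm iz\T(u-v)}|\le C\min\{1,(|z|/J)^p\}$. The predictor $\sum_uy_uZ(u)/t_u$ of $E(v)$ therefore shows that
\[
H_{vv}\le C\sum_uy_u^2+C\int\min\{1,(|z|/J)^{2p}\}\hat\kappa(z)\,dz\le Cm^{q-1}.
\]

For $1\le x\le m$, take $r=(x/m)^{1/(2s)}$. On $\B_m$, the row sums of $\mathcal G_r$ are at most $Cmr^{2s}=Cx$. By \eqref{dom} and the operator monotonicity of $\mu\mapsto x\mu/(x+\mu)$,
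\[
\{x\Gamma(xI+\Gamma)^{-1}\}_{vv}\ge cr^{2\nu}=cx^{1-q}m^{q-1}.
\]
On the other hand, $x\Gamma(xI+\Gamma)^{-1}\preceq H+(x-1)H^2$. Taking $x$ a large constant gives $(H^2)_{vv}\ge cm^{q-1}$. Since $H^2\preceq H$, the first claim follows.

Let $F_{jl}$ be the entries of $F$ in an eigenbasis of $\Gamma$, and write $\mu_j=\mu_j(\Gamma)$. Then
\begin{equation}\label{eigform}
\|f\|_\I^2=\frac12\sum_{j,l}F_{jl}^2\frac{(\mu_j+\mu_l)^2}{(1+\mu_j)(1+\mu_l)},\qquad \|T_f\|_{\mathrm F}^2=\sum_{j,l}F_{jl}^2\frac{\mu_l^2+\mu_l}{(1+\mu_j)(1+\mu_l)}.
\end{equation}
The fraction in the first sum is at least $\mu^2/(1+\mu)^2$ with $\mu=\max(\mu_j,\mu_l)$. Hence $\|f\|_\I^2\ge\tr(F^2H^2)/2\ge cm^{q-1}|f|^2$. The second formula gives
\[
\|T_f\|_{\mathrm F}^2\le2\|f\|_\I^2+\tr(F^2H)\le C\|f\|_\I^2 .
\]
The reverse inequality follows from \eqref{TSV} and $H\preceq I$.

Next, $\|T_f\|_{\mathrm F}^2=\tr[\{\diag(t_v^{-2})+\kappa_A\}^{-1}F\kappa_AF]\asymp Q(f)$. Lemma \ref{l:Q}(iii), applied to each block, gives $Q(f)\ge cf\T(I+\kappa_A)^{-1}f$. This proves the bound on $\I$. Finally, $f(v)^2\le2f\T(I+\kappa_A)^{-1}f$ by the Cauchy--Schwarz inequality. \eop

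\begin{lemma}\label{l:KL}
If $\sigma'=(1+f)\sigma$, then $\|T_f\|_{\mathrm F}^2-Cm^{q-1}|f|^2\le2\KL(\sigma',\sigma)\le CQ(f)$.
\end{lemma}

\noindent{\it Proof}: Let $X=\log(I+F)$, $\Gamma_t=e^{tX}\Gamma e^{tX}$, $H_t=\Gamma_t(I+\Gamma_t)^{-1}$ and $\Psi(t)=\log\det(I+\Gamma_t)$. The formula for the Gaussian divergence reads
\[
2\KL(\sigma',\sigma)=\|T_f\|_{\mathrm F}^2+2\tr(FH)-\Psi(1)+\Psi(0).
\]
Differentiation gives $\Psi'(0)=2\tr(XH)$ and $\Psi''(t)=4\tr\{X(I-H_t)XH_t\}$. By Lemma \ref{l:fisher}, for $0\le t\le1$,
\[
0\le\Psi''(t)\le4\tr(X^2H_t)\le Cm^{q-1}|f|^2 .
\]
Also $0\preceq F-X\preceq CF^2$. Taylor's theorem yields the lower bound, together with $2\KL\le\|T_f\|_{\mathrm F}^2+C\tr(F^2H)$. By Lemma \ref{l:fisher}, the right side is at most $CQ(f)$. \eop

\begin{lemma}\label{l:mass}
Let $\beta>\nu$ and $\sigma_0\in\Theta_\beta$. Let the integer $K\le mn$ satisfy $m^3K^{-\gamma}\to0$, and let the prior degree be random or fixed at $K$. For the free prior, put $w^*=a_0^{(K)}$. For the tied prior, take an admissible pair $(\omega_0,g)$ and put
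\[
w^*=\omega_0\zeta_0^{(K)}+\{(\zeta_0^{(K)})^2-1\}g^{(K)}.
\]
Let $f^*=a_0/\Lambda(w^*)-1$.

\noindent(i) We have $\Pi\{n\KL(\sigma_0,\sigma)\le CnQ(f^*)+1\}\ge\exp\{-C'K^d\log(mn)\}$. The constant $C$ depends on the pair only through a bound for $|w^*|$ on $\B$.

\noindent(ii) Suppose $\beta>s$ and, in the tied case, that the pair represents $\sigma_0$ as in Definition \ref{d2}. Then $Q(f^*)$ and $Q\{\Lambda(w^*)/a_0-1\}$ are at most $C(m^q+K^{2s})K^{-2\beta}$. The coefficients $c_l^*$ of $w^*$ satisfy $\sum_l(c_l^*)^2/\lambda_l\le C$.
\end{lemma}

\noindent{\it Proof}: (i) Put $(\omega^*,\xi^*)=(a_\omega,a_\omega\zeta_0^{(K)})$ for the free prior, and $(\omega^*,\xi^*)=(\omega_0,w^*)$ for the tied prior. Both $\xi^*$ and $w^*$ have degree at most $K$. By \eqref{jackson}, $\|\zeta_0^{(K)}-\zeta_0\|_\infty=o(m^{-3})$ and $\|g^{(K)}-g\|_\infty=o(1)$. By Definition \ref{d1}(iv) and the factorization \eqref{factor}, thresholding $\xi^*$ at $\omega^*$ gives the true signs on $\B_m$, with $||\xi^*|-\omega^*|\ge cm^{-3}$. At active voxels the resulting amplitude is $\Lambda(w^*)$.

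Now move each coefficient by at most $\lambda_l^{1/2}(mn)^{-d-5}$, and the threshold by at most $(mn)^{-5}$. The signs do not change, and the amplitudes change by $O\{(mn)^{-5}\}$. Lemmas \ref{l:KL} and \ref{l:Q}(i) give $n\KL(\sigma_0,\sigma)\le CnQ(f^*)+1$ on this set.

The functions $\xi^*$ and $w^*$ are bounded in $C^\beta$, hence in the periodic space $H^\nu$. So their coefficients satisfy $\sum_l(c_l^*)^2/\lambda_l\le C'K^{2s-2\nu}=C'K^d$. Each coefficient falls in its interval with prior probability at least $c(mn)^{-d-5}\exp\{-(c_l^*)^2/\lambda_l\}$. The threshold and the degree contribute a factor of at least $c(mn)^{-5}\exp(-K^d\log K)$. Multiplying these bounds proves (i).

(ii) Let $w_0=a_0$ for the free prior and $w_0=\xi_0$ for the tied prior. At active voxels, the two functions equal $\Lambda(w_0)/\Lambda(w^*)-1$ and $\Lambda(w^*)/\Lambda(w_0)-1$. Multiply either by a fixed smooth compactly supported function equal to one on $\B$, and call the product $f$. By \eqref{jackson}, $\|f\|_\infty\le CK^{-\beta}$ and $\|f\|_{C^\beta}\le C$. The Littlewood--Paley block of $f$ at frequency $2^j$ thus has $L_2$ norm at most $C\min(K^{-\beta},2^{-j\beta})$. As $\beta>s$, summing gives $\|f\|_{H^s}^2\le CK^{2s-2\beta}$. Lemma \ref{l:Q}(i) now gives the bounds on $Q$. The last claim holds because $w^*$ is bounded in $C^\beta$, hence in the periodic space $H^s$. \eop

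\end{document}
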